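# A Sharp Topology-Free Stability Threshold for Asynchronous Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability is a standard route to generalization guarantees for stochastic gradient descent (SGD). For asynchronous decentralized SGD (AD-SGD) on smooth convex losses, the known stability bound contains delay and topology terms that do not decrease with the sample size. We remove both terms under a learning rate condition that involves neither the sample size nor the mixing time of the network. Let $\kappa$ be the smoothness constant times the largest total learning rate that one of the $m$ workers uses within a delay window. If $\kappa\ln m$ is below an absolute constant, then AD-SGD satisfies the optimal stability bound of SGD up to a factor $1+O(\kappa\ln m)$. The threshold $1/\ln m$ has the right order. Above it, there are networks on which the uniform stability, and also the generalization error, exceed the SGD bound by arbitrarily large factors. The logarithm disappears without delays and on the complete graph, so it is a joint effect of asynchrony and decentralization. We also give a bound for non-Lipschitz losses and an excess generalization error bound.

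## Introduction

In AD-SGD (Lian et al. 2018), each of $m$ workers keeps a model, averages it with its neighbors, and applies stochastic gradients computed at older versions of that model. Deng et al. (2023a) gave the first generalization analysis of this method. Consider a convex, $L$-Lipschitz, $\beta$-smooth loss, $n$ samples, and $T$ iterations with learning rate $\alpha$. Their main theorem bounds the uniform stability by

$$\epsilon_{\rm stab}\le \frac{2L^2\alpha T}{nm}\,\big(1+n\alpha\beta\Lambda\big),\qquad \Lambda=\frac1{1-\lambda}+\frac{\bar\tau}{m},\tag{1}$$

where $1-\lambda$ is the spectral gap and $\bar\tau$ is the maximum delay. The prefactor is the bound of Hardt, Recht, and Singer (2016) for SGD with learning rate $\alpha/m$, which we call the *SGD bound*. Inequality (1) has this order only when $\alpha\beta=O(1/(n\Lambda))$. On a ring, this requires $\alpha\beta=O(1/(nm^2))$.

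For synchronous decentralized SGD, Le Bars et al. (2024) removed the topology term. They pair each gradient with the worker's current model to obtain a non-expansive map. A stale gradient cannot be paired in this way. This paper determines how small the learning rate must be for AD-SGD to retain the SGD bound on every network.

### Our Contributions

Table 1 compares the results with earlier work.

- **Upper bound.** We prove the SGD bound, up to a factor $1+O(\kappa\ln m)$, for every symmetric mixing matrix and every data-independent schedule whose load satisfies $\kappa\ln m\le c$ (Theorem 1). For workers that take turns on a ring with $\bar\tau\le m$, the admissible order of $\alpha\beta$ rises from $1/(nm^2)$ to $1/\ln m$.
- **Matching lower bounds.** When $\kappa\ln m$ exceeds a constant, the SGD bound can fail even after multiplication by an arbitrary function of $m$, $\lambda$ and $\bar\tau$ (Theorem 2). The threshold is also sharp for the generalization error itself (Theorem 3).
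- **Consequences.** We treat random update orders, non-Lipschitz losses, and the excess generalization error.

| Result | Delays | Condition | Ratio to the SGD bound |
|---|---|---|---|
| Deng et al. (2023a) | yes | $\alpha\beta\le 2m$ | at most $1+n\alpha\beta\Lambda$ |
| Le Bars et al. (2024) | no | $\alpha\beta\le2\min_i w_{ii}$ | at most $1$ |
| Theorem 1 | yes | $\kappa\ln m\le c$ | at most $1+O(\kappa\ln m)$ |
| Theorems 2 and 3 | yes | $\kappa\ln m\ge C$ | unbounded in the worst case |

Table 1: Results for smooth convex losses. The load $\kappa$ is given in Definition 2. It has order $\alpha\beta(1+\bar\tau/m)$ when workers take turns and the mixing matrix has no eigenvalue below $-1/2$.

## Related Work

**Decentralized and asynchronous SGD.** Lian et al. (2018) proved convergence of AD-SGD under bounded delays. Even, Koloskova, and Massoulié (2023) gave convergence rates under much weaker assumptions on computation and communication. These works study optimization and do not bound the sensitivity to a training example.

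**Stability and generalization of SGD.** Our framework comes from Bousquet and Elisseeff (2002) and Hardt, Recht, and Singer (2016). Bassily et al. (2020) treated non-smooth losses, and Lei and Ying (2020) removed the Lipschitz assumption.

For synchronous decentralized training, Sun, Li, and Wang (2021) obtained bounds with an additive topology term, while Richards and Rebeschini (2020) and Le Bars et al. (2024) obtained graph-independent bounds. Later work covers non-Lipschitz and non-smooth losses (Zeng and Lei 2025), high-probability bounds and Markov sampling (Wang et al. 2026a,b), and directed graphs (Liang et al. 2026).

For asynchronous training of one central model, Deng et al. (2023b) analyzed quadratic losses. Deng et al. (2024) and a recent paper (ICML 2026) relaxed the Lipschitz and smoothness assumptions. We know of no earlier result that gives the SGD bound on arbitrary networks with stale gradients, or that identifies the logarithmic threshold.

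**Tools from Markov chains.** Controlling a heat kernel through its entropy goes back to Nash (1958). Lemma 2(b) is a discrete-time variant of the thermodynamic uncertainty relation for state observables (Koyuk and Seifert 2020; see also Liu, Gong, and Ueda 2020). Lemma 3 uses the reverse martingale of Rota (1962) and the forward-backward decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al. (2006). We prove the versions that we need.

## Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout, $m\ge2$ and $\ell=1+\ln m$. For a function $g$ from workers to $\mathbb R^d$, put $(Wg)(i)=\sum_jw_{ij}g(j)$ and $\|g\|^2=\sum_i\|g(i)\|^2$. The symbol $|g|^2$ denotes the function $i\mapsto\|g(i)\|^2$, and $\mathbf e_i$ is the indicator of worker $i$.

### Stability and Generalization

The dataset $\mathcal S=(z_1,\dots,z_n)$ is an i.i.d. sample. The population risk is $F(x)=\mathbb E_zf(x;z)$, and the empirical risk is $F_{\mathcal S}(x)=\frac1n\sum_jf(x;z_j)$. For an algorithm $\mathcal A$, define

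$$\epsilon_{\rm gen}=\mathbb E[F(\mathcal A(\mathcal S))-F_{\mathcal S}(\mathcal A(\mathcal S))],\qquad \epsilon_{\rm exc}=\mathbb EF(\mathcal A(\mathcal S))-\inf F.$$

**Definition 1 (Uniform stability).** $\epsilon_{\rm stab}$ is the supremum of $\mathbb E_{\mathcal A}[f(\mathcal A(\mathcal S);z)-f(\mathcal A(\mathcal S');z)]$ over all $z$ and all datasets $\mathcal S,\mathcal S'$ that differ in one example.

**Lemma 1** (Hardt, Recht, and Singer 2016, Theorem 2.2). *$|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}$.*

### Asynchronous Decentralized SGD

We use the iteration analyzed by Deng et al. (2023a). The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with positive diagonal and eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$. Put $\lambda=\max\{|\lambda_2|,|\lambda_m|\}$. All workers start at the same point $x_1\in\mathbb R^d$, and

$$x_{t+1}(i)=\sum_jw_{ij}x_t(j)-\alpha_t\mathbb 1\{i=i_t\}\,g_t,\qquad g_t=\nabla f(\hat x_t;z_{j_t}),\qquad \hat x_t=x_{t-\tau_t}(i_t).$$

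Here $\alpha_t>0$ and $0\le\tau_t<t$. The output is the consensus model $x_T=\frac1m\sum_ix_T(i)$, which satisfies $x_{t+1}=x_t-\alpha_tg_t/m$.

The *schedule* $(i_t,\tau_t,\alpha_t)_t$ is fixed independently of the data and of the sampling. Each index $j_t$ is uniform on $\{1,\dots,n\}$ and independent of the data. This covers both *shared sampling*, where the $j_t$ are i.i.d., and sampling from a uniformly random equal partition of $\mathcal S$ among the workers.

## Stability and Generalization Errors

We work with the following assumptions.

**Assumption 1 (Lipschitz).** $\|\nabla f(x;z)\|\le L$ for all $x$ and $z$.

**Assumption 2 (Convexity and smoothness).** Each $f(\cdot;z)$ is convex on $\mathbb R^d$ and has a $\beta$-Lipschitz gradient.

**Assumption 3 (Bounded delay).** $\tau_t\le\bar\tau$ for all $t$.

**Definition 2 (Window and load).** Let $\lambda_-=\max\{0,-\lambda_m\}$. Fix an integer $B\ge\max\{m,\bar\tau+1,4\}$ with $\lambda_-^B\le B^{-4}$, called the *window*. The *load* is

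$$\kappa=\beta\max_{i,s}\sum_{s\le t<s+B,\ i_t=i}\alpha_t .$$

A window always exists, because the positive diagonal gives $\lambda_-<1$. It does not depend on $\lambda_2$, and the graph may even be disconnected. If $\lambda_m\ge-1/2$, one can take $B=\max\{m,\bar\tau+1,16\}$. This includes every positive semidefinite $W$ and the ring with weights $1/3$.

Two lemmas replace the usual spectral-gap estimates. For scalar $\phi$ and vector-valued $g$, define the Dirichlet form and the local variance

$$\mathcal E(\phi)=\tfrac12\sum_{i,j}w_{ij}(\phi(i)-\phi(j))^2,\qquad V_kg=W^k|g|^2-|W^kg|^2\ge0 .$$

**Lemma 2.** *Fix a worker $o$ and let $\pi_k(i)=W^k(o,i)+1/m$. Then:*

*(a)* $\sum_{k\ge B/4}\mathcal E(\sqrt{\pi_k})\lesssim\ell$;

*(b)* $\|(W^{k+1}g-W^kg)(o)\|^2\lesssim \ell k^{-2}\langle\pi_0,V_{k+1}g\rangle$ *for every $g$ and every $k\ge B$;*

*(c)* $\|\sqrt{\pi_{k+1}}-\sqrt{\pi_k}\|^2\lesssim\ell k^{-2}$ *for every $k\ge B$.*

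**Lemma 3.** *Let $K(i,j)=\max_{0\le k\le N}W^k(i,j)$. Then:*

*(a)* $\sum_jK(i,j)\le2\ell$ *for every $i$;*

*(b)* $\sum_{i,j}K(i,j)(\phi(i)-\phi(j))^2\lesssim\ell N\mathcal E(\phi)$ *for every $\phi$.*

All proofs are in the supplementary materials.

### Convex Case

**Theorem 1.** *There are absolute constants $c,C>0$ with $cC\le1$ for which the following holds. Suppose that Assumptions 2 and 3 hold and $\kappa\ell\le c$. Run AD-SGD with the same indices $j_t$ on datasets $\mathcal S,\mathcal S'$ that differ only at position $j_*$, and mark the second run by primes. For every index sequence and every $T$,*

$$\frac1m\sum_i\|x_T(i)-x_T'(i)\|\le\frac{1+C\kappa\ell}{m}\sum_{t<T:\ j_t=j_*}\alpha_t\|g_t-g_t'\|.\tag{2}$$

*If Assumption 1 also holds, then*

$$\epsilon_{\rm stab}\le(1+C\kappa\ell)\,\frac{2L^2}{nm}\sum_{t=1}^{T-1}\alpha_t.\tag{3}$$

*For every $W$ and every schedule, some linear loss has $\epsilon_{\rm stab}=\frac{2L^2}{nm}\sum_{t<T}\alpha_t$.*

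The theorem therefore determines the worst-case stability on each network within a factor $1+C\kappa\ell\le2$, uniformly in $T$. By (2), the bound (3) also applies to weighted time averages of the consensus model and to the local model of a uniformly random worker.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose that the workers update in cyclic order and $\alpha\beta\ell\lceil B/m\rceil\le c$. Then $\epsilon_{\rm stab}\le4L^2\alpha T/(nm)$ for $\alpha_t=\alpha$, and $\epsilon_{\rm stab}\le4L^2\alpha\ln T/(nm)$ for $\alpha_t=\alpha/(t+1)$.*

*(b) Suppose that the schedule is drawn in advance with i.i.d. uniform $i_t$ and with $\alpha_t=\alpha$. If $\alpha\beta\ell\,(6B/m+\log_2(nmT))\le c$, then $\epsilon_{\rm stab}\le6L^2\alpha T/(nm)$.*

Inequality (2) does not need bounded gradients. It yields the following analogue of the on-average bound for SGD of Lei and Ying (2020).

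**Corollary 2.** *Let $f\ge0$, let Assumptions 2 and 3 hold with $\kappa\ell\le c$, and use shared sampling. Let $x_T^{(j)}$ be the output after $z_j$ is replaced by an independent copy. Then*

$$\frac1n\sum_{j=1}^n\mathbb E\|x_T-x_T^{(j)}\|^2\le\frac{64\beta}{nm^2}\Big(1+\frac Tn\Big)\sum_{t<T}\alpha_t^2\,\mathbb EF_{\mathcal S}(\hat x_t).$$

### Sharpness of the Threshold

On some networks, an update made $k$ iterations ago still has weight of order $1/k$ in the model that is now being read. These weights sum to order $\ln m$ over one round. A stale gradient responds to this sum a full round later and can overcorrect. The next two theorems use this mechanism, with shared sampling and a constant learning rate.

**Theorem 2.** *There are absolute constants $m_0,C_1$ with the following property. For all integers $m\ge m_0$ and $b\ge1$, there are a positive semidefinite $W$ with $\lambda<1$ and $\min_iw_{ii}\ge1/8$, and a schedule with $\bar\tau=bm-1$ in which the workers take turns making $b$ updates each. The load for $B=bm$ is $\kappa=b\alpha\beta$. Whenever $\kappa\ln m\ge C_1$ and $n$ is sufficiently large in terms of $m$ and $b$, some loss on $\mathbb R^2$ satisfies Assumptions 1 and 2 and has, at $T=n+1$,*

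$$\epsilon_{\rm stab}\ge\frac{L^2\alpha\sqrt n}{192\,b^2m^3}.$$

At this horizon, the SGD bound is at most $4L^2\alpha/m$ for all $n$. Hence, for balanced schedules with $\bar\tau=bm-1$, the largest learning rate that is safe on every positive semidefinite network has order $m/(\beta\bar\tau\ln m)$.

The next result concerns the actual generalization error. Its schedule is that of equally fast workers, each of which reads its model immediately after its own update.

**Theorem 3.** *Fix $C_2>2\pi$ and $A>0$. There is an integer $R$ such that the following holds for all sufficiently large $m$. Take $n=m$, $T=Rm+1$, $i_t\equiv t\pmod m$, $\tau_t=\min\{m-1,t-1\}$, and $\alpha\beta\ln m\ge C_2$. Then there are a positive semidefinite $W$ with $\lambda<1$, a data distribution, and a loss on $\mathbb R$ satisfying Assumptions 1 and 2, such that*

$$\epsilon_{\rm gen}\ge A\,\frac{L^2\alpha T}{nm}.$$

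Both delay and topology are needed for these lower bounds. Without delays, the SGD bound holds whenever $\alpha_t\beta\le2\min_iw_{ii}$. With delays on the complete graph $w_{ij}=1/m$, Theorem 1 holds with $\ell$ replaced by $1$. Both facts are verified in Remark 1.

Above the threshold, the additive terms in (1) can still be reduced from order $T$ to order $\sqrt T$. The argument is a squared-distance recursion in the style of Bassily et al. (2020), combined with co-coercivity as in Zeng and Lei (2025).

**Proposition 1.** *Let Assumptions 1–3 hold, with $\lambda<1$ and $\alpha_t=\alpha\le m/\beta$. For any load,*

$$\epsilon_{\rm stab}\le\frac{2L^2\alpha T}{nm}+2L^2\alpha\Lambda\sqrt{\frac{\alpha\beta T}{m}}.$$

In this range of learning rates, the order $\sqrt n$ in Theorem 2 is therefore the largest possible.

## Excess Generalization Error of AD-SGD

We combine Theorem 1 with a standard optimization estimate for the average model $\bar x_T=\frac1T\sum_{t\le T}x_t$.

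**Theorem 4.** *Let Assumptions 1–3 hold, with shared sampling, $\lambda<1$, $\alpha_t=\alpha$ and $\kappa\ell\le c$. Let $x^*$ minimize $F$, with $\|x_1-x^*\|\le r$. Then $\bar x_T$ satisfies*

$$\epsilon_{\rm exc}\le\frac{mr^2}{2\alpha T}+\frac{\alpha L^2}{2m}+\frac{\beta(\alpha L\Lambda)^2}{2}+\frac{4L^2\alpha T}{nm}.$$

Take $T=n$ and $\alpha=mr/(L\sqrt n)$, which satisfies the load condition for large $n$. Then

$$\epsilon_{\rm exc}\le \frac{5Lr}{\sqrt n}+\frac{\beta(mr\Lambda)^2}{2n}.$$

With the same parameters, (1) contains the non-vanishing term $2\beta mr^2\Lambda$.

## Conclusion

On smooth convex losses, AD-SGD has the stability of SGD on every symmetric network when its load is at most a constant multiple of $1/\ln m$. This order cannot be improved.

The sharpness is a worst-case statement over networks, and we have not optimized the constants. A particular network may allow a larger load. The analysis assumes a fixed mixing matrix, unprojected updates and a data-independent schedule. Time-varying mixing matrices and non-convex losses are not treated here.

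---

# Supplementary Materials

## A Theoretical Proofs

### A.1 Properties and Technical Lemmas

**Secant matrices.** Let $\gamma=\nabla f(x;z)-\nabla f(x';z)$. Assumption 2 gives the co-coercivity inequality $\|\gamma\|^2\le\beta\langle\gamma,x-x'\rangle$. A standard consequence is that

$$\gamma=H(x-x')\quad\text{for a symmetric matrix }0\preceq H\preceq\beta I.\tag{A.1}$$

Indeed, take $H=\gamma\gamma^\top/\langle\gamma,x-x'\rangle$, or $H=0$ if $\gamma=0$.

**Smoothing.** For every integer $r\ge B/4$,

$$\|(I-W)W^rg\|^2\le r^{-2}\big(\|g\|^2-\|W^rg\|^2\big).\tag{A.2}$$

It suffices to check $r^2(1-x)^2x^{2r}\le1-x^{2r}$ for each eigenvalue $x$. If $x\ge0$, use $r(1-x)x^r\le1-x^r$ and $(1-x^r)^2\le1-x^{2r}$. If $x<0$, then $|x|^r\le B^{-4r/B}\le1/(4r)$, because $(\ln s)/s$ decreases for $s\ge4$. The left side is then at most $1/4$, and the right side is at least $15/16$.

**Distance to consensus.** Under Assumptions 1 and 3, with $\alpha_t=\alpha$ and $\lambda<1$, Lemmas 2 and 3 of Deng et al. (2023a) give $\|x_t-x_t(i)\|\le\alpha L/(1-\lambda)$ and $\|x_t-x_{t-\tau_t}\|\le\alpha L\bar\tau/m$. Thus

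$$\|x_t-\hat x_t\|\le\alpha L\Lambda.\tag{A.3}$$

We use (A.3) only for Proposition 1 and Theorem 4.

The main step toward Theorem 1 is the following deterministic statement.

**Lemma 4.** *There are absolute constants $c,C>0$ with $cC\le1$ such that the following holds when $\kappa\ell\le c$. Let $\Delta_1=0$ and*

$$\Delta_{t+1}=W\Delta_t-\mathbf e_{i_t}\big(A_t\Delta_{t-\tau_t}(i_t)+\xi_t\big),$$

*where $\xi_t\in\mathbb R^d$ and the $A_t$ are symmetric with $0\preceq A_t\preceq\beta\alpha_tI$. Then*

$$\sum_i\|\Delta_T(i)\|\le(1+C\kappa\ell)\sum_{t<T}\|\xi_t\|.$$

### A.2 Proof of Lemma 2

We have $\pi_{k+1}=W\pi_k$, $\sum_i\pi_k(i)=2$, and $1/m\le\pi_k\le2$.

**(a)** Put $H_k=\sum_i\pi_k(i)\ln\pi_k(i)$, which lies in $[2\ln(2/m),2\ln2]$. The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives

$$\sum_{i,j}w_{ij}\big(\sqrt{\pi_k(j)}-\sqrt{\pi_{k+1}(i)}\big)^2\le H_k-H_{k+1}.$$

For $k\ge B/4$, (A.2) applied to $\mathbf e_o$ gives

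$$\|\sqrt{\pi_{k+1}}-\sqrt{\pi_k}\|^2\le\frac m4\|\pi_{k+1}-\pi_k\|^2\le\frac m{4k^2}.$$

Inserting $\sqrt{\pi_{k+1}(i)}$ into each difference in $\mathcal E(\sqrt{\pi_k})$ yields $\mathcal E(\sqrt{\pi_k})\le H_k-H_{k+1}+m/(4k^2)$. Sum over $k\ge B/4$ and use $B\ge m$.

**(b)** Let $s\in[k/4,3k/4]$ be an integer, and put $u=W^{k-s}g$. Since $W$ is symmetric and $(I-W)u$ has sum zero,

$$((I-W)W^kg)(o)=\tfrac12\sum_{i,j}w_{ij}(\pi_s(i)-\pi_s(j))(u(i)-u(j)).$$

Factor $\pi_s(i)-\pi_s(j)$ as a difference of squares. By Cauchy–Schwarz, the squared norm of this vector is at most $2\mathcal E(\sqrt{\pi_s})Y_s$, where

$$Y_s=\sum_{i,j}w_{ij}\pi_s(i)\|u(i)-u(j)\|^2=\langle\pi_s,V_1u\rangle+\langle\pi_s,|(I-W)u|^2\rangle .$$

The first terms are nonnegative, and they telescope:

$$\sum_{s=0}^k\langle\pi_s,V_1W^{k-s}g\rangle=\langle\pi_{k+1},|g|^2\rangle-\langle\pi_0,|W^{k+1}g|^2\rangle=\langle\pi_0,V_{k+1}g\rangle.$$

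By (A.2), each second term is at most

$$\frac{32}{k^2}\big(\|g\|^2-\|W^{k+1}g\|^2\big)=\frac{32}{k^2}\sum_iV_{k+1}g(i)\le\frac{32m}{k^2}\langle\pi_0,V_{k+1}g\rangle.$$

There are between $k/4$ and $k$ admissible values of $s$. Since $k\ge m$, we get $\sum_sY_s\le33\langle\pi_0,V_{k+1}g\rangle$. Summing over $s$ and applying Cauchy–Schwarz again,

$$\frac k4\|((I-W)W^kg)(o)\|\le\Big(2\sum_s\mathcal E(\sqrt{\pi_s})\Big)^{1/2}\Big(\sum_sY_s\Big)^{1/2}.$$

Part (a) now gives (b).

**(c)** Apply (b) to $g=(\pi_k-\pi_{k+1})/\pi_{k+1}$, and put $\chi=\langle\pi_{k+1},g^2\rangle$. The left side of (b) equals $\chi^2$, while $\langle\pi_0,V_{k+1}g\rangle\le\chi$. Hence $\chi\lesssim\ell/k^2$. Finally, $\|\sqrt{\pi_{k+1}}-\sqrt{\pi_k}\|^2\le\chi$. ∎

### A.3 Proof of Lemma 3

Let $(X_k)$ be the Markov chain with transition matrix $W$. It starts from the uniform distribution under $\mathbb E$, and from $i$ under $\mathbb E_i$.

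**(a)** Let $p$ be a probability vector. By reversibility,

$$Y_k:=(W^kp)(X_k)=\mathbb E[p(X_0)\mid X_k,X_{k+1},\dots]$$

is a reverse martingale with values in $[0,1]$ and mean $1/m$. Doob's inequality gives

$$\mathbb E\sup_kY_k\le\int_0^1\min\Big\{1,\frac1{m\theta}\Big\}d\theta=\frac\ell m.$$

Also $\mathbb E_jY_k=(W^{2k}p)(j)$, so $\sum_j\sup_k(W^{2k}p)(j)\le\ell$. Apply this with $p=\mathbf e_i$ and with $p=W\mathbf e_i$.

**(b)** Fix $i$ and $\theta>0$. Let $\sigma$ be the hitting time of $\mathcal J=\{j:(\phi(j)-\phi(i))^2>\theta\}$. For $j\in\mathcal J$ and $k\le N$, the event $X_k=j$ implies $\sigma\le k$. The strong Markov property therefore gives

$$K(i,j)\le\mathbb E_i[\mathbb 1\{\sigma\le N\}K(X_\sigma,j)].$$

By (a), $\sum_{j\in\mathcal J}K(i,j)\le2\ell\,\mathbb P_i(\sigma\le N)$. Write $\phi_k=\phi(X_k)$. Integrating over $\theta$ and summing over $i$,

$$\sum_{i,j}K(i,j)(\phi(i)-\phi(j))^2\le2\ell m\,\mathbb E\max_{r\le N}(\phi_r-\phi_0)^2.$$

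Put $\zeta_k^\pm=\phi_{k\pm1}-(W\phi)(X_k)$. The $\zeta_k^+$ are martingale differences, and the $\zeta_k^-$ are martingale differences in reversed time. Their second moments are at most $\mathbb E(\phi_1-\phi_0)^2=2\mathcal E(\phi)/m$. Moreover,

$$2(\phi_r-\phi_0)=\sum_{k=1}^{r-1}\zeta_k^+-\sum_{k=1}^{r-1}\zeta_k^-+(\phi_r-\phi_{r-1})+(\phi_1-\phi_0).$$

The second sum is a difference of two values of the reversed martingale. Apply Doob's $L^2$ inequality to both sums, and bound the largest squared increment by the sum of all $N$ squared increments. This gives $\mathbb E\max_{r\le N}(\phi_r-\phi_0)^2\lesssim N\mathcal E(\phi)/m$. ∎

### A.4 Proof of Lemma 4

We pass to the adjoint recursion and bound its largest entry by an energy weighted with the heat kernel of $W$. Assume throughout that $\kappa\ell\le1$.

**Step 1: the adjoint recursion.** For each iteration $q\in\{1,\dots,T-1\}$, put

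$$a_q=\beta\alpha_q,\qquad r_q=T-q-1,\qquad s_q=T-q+\tau_q.$$

Then $1\le s_q-r_q\le B$. If $s_q$ ranges over $B$ consecutive integers, then $q$ ranges over at most $2B$ consecutive integers. Hence, for every worker $i$ and every interval $I$ of $B$ integers,

$$\sum_{q:\ i_q=i,\ s_q\in I}a_q\le2\kappa.\tag{A.4}$$

Take any $y_0$ with $\max_i\|y_0(i)\|\le1$. For $1\le t<T$, define

$$y_t=Wy_{t-1}-\sum_{q:\ s_q=t}\mathbf e_{i_q}p_q,\qquad p_q=A_qy_{r_q}(i_q).\tag{A.5}$$

By symmetry of $W$ and $A_t$,

$$\langle y_{T-t-1},\Delta_{t+1}\rangle-\langle y_{T-t},\Delta_t\rangle=-\langle y_{r_t}(i_t),\xi_t\rangle-\langle p_t,\Delta_{t-\tau_t}(i_t)\rangle+\sum_{q:\ q-\tau_q=t}\langle p_q,\Delta_t(i_q)\rangle .$$

The last two terms cancel after summing over $t$, so $\langle y_0,\Delta_T\rangle=-\sum_t\langle y_{r_t}(i_t),\xi_t\rangle$. It is therefore enough to prove

$$M:=\max_{t,i}\|y_t(i)\|\le1+C\kappa\ell.$$

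Let the maximum be attained at time $T_0$ and worker $o$. From now on, only times $t\le T_0$ and indices $q$ with $s_q\le T_0$ are considered.

**Step 2: a weighted energy.** Put $\rho_t=\pi_{T_0-t}$, with $\pi$ as in Lemma 2, so that $\rho_{t-1}=W\rho_t$. Expand $\|(Wy_{t-1})(i)\|^2$ around $y_t(i)$ using (A.5), and drop the nonnegative quadratic term. This gives

$$\langle\rho_t,|y_t|^2\rangle+\langle\rho_t,V_1y_{t-1}\rangle\le\langle\rho_{t-1},|y_{t-1}|^2\rangle-2\sum_{q:\ s_q=t}\rho_t(i_q)\langle p_q,y_t(i_q)\rangle.\tag{A.6}$$

Inequality (A.6) does not use the formula for $p_q$. That formula gives $\langle p_q,y_{r_q}(i_q)\rangle\ge\|p_q\|^2/a_q$, and hence

$$-2\langle p_q,y_{s_q}(i_q)\rangle\le-\|p_q\|^2/a_q+a_q\|y_{s_q}(i_q)-y_{r_q}(i_q)\|^2.$$

Define the energy removed by averaging, the energy removed by gradients, and the cost of staleness:

$$D=\sum_{t=1}^{T_0}\langle\rho_t,V_1y_{t-1}\rangle,\qquad P=\sum_q\rho_{s_q}(i_q)\frac{\|p_q\|^2}{a_q},\qquad U=\sum_q\rho_{s_q}(i_q)\,a_q\|y_{s_q}(i_q)-y_{r_q}(i_q)\|^2 .$$

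Since $\rho_{T_0}(o)\ge1$ and $\langle\rho_0,|y_0|^2\rangle\le2$, summing (A.6) yields

$$M^2+D+P\le2+U.\tag{A.7}$$

Steps 3–6 show that, for an absolute constant $C_0\ge1$,

$$U\le C_0\kappa\ell\,(M^2+D+P).\tag{A.8}$$

**Step 3: blocks and variation of the weights.** For $b\ge0$, define the integer intervals

$$I_b=(T_0-(b+1)B,\ T_0-bB],\qquad J_b=I_b\cup I_{b+1}\cup I_{b+2}=(t_b,\ t_b+3B],$$

where $t_b=T_0-(b+3)B$. Let $U_b$ be the part of $U$ with $s_q\in I_b$. Call $b$ *interior* if $b\ge1$ and $t_b\ge0$. At most four other blocks contribute to $U$. For each of these, (A.4) and Lemma 3(a) give

$$U_b\le8\kappa M^2\sum_i\max_t\rho_t(i)\lesssim\kappa\ell M^2.\tag{A.9}$$

Now fix an interior $b$. Let $D_b$ and $P_b$ be the parts of $D$ and $P$ with $t\in J_b$ and $s_q\in J_b$, respectively. Set

$$h(i)=\min_{t\in J_b}\sqrt{\rho_t(i)},\qquad h^+(i)=\max_{t\in J_b}\sqrt{\rho_t(i)},\qquad \eta=h^+-h,$$

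$$R_b=\|\eta\|^2+\sum_{t\in J_b}\mathcal E(\sqrt{\rho_t}).$$

On $J_b$ we have $T_0-t\ge bB$. By Lemma 2(c),

$$\|\eta\|\le\sum_{k=bB}^{(b+3)B-2}\|\sqrt{\pi_{k+1}}-\sqrt{\pi_k}\|\lesssim\frac{\sqrt\ell}{b}.$$

Each time belongs to at most three sets $J_b$. Together with Lemma 2(a), this gives

$$\sum_bR_b\lesssim\ell,\qquad\sum_b(D_b+P_b)\le3(D+P),\tag{A.10}$$

where both sums run over interior blocks.

For $t\in\{t_b\}\cup J_b$, split $y_t=u_t+v_t$, where $u_t=W^{t-t_b}y_{t_b}$. The sequence $v$ starts from $v_{t_b}=0$ and obeys the recursion in (A.5) with the same vectors $p_q$.

**Step 4: the part created by recent gradients.** We bound

$$Z=\sum_ih^+(i)^2\max_{t\in J_b}\|v_t(i)\|^2.$$

Take $K$ from Lemma 3 with $N=3B$, and let $G(j)=\sum_{q:\,i_q=j,\ s_q\in J_b}\|p_q\|$. Then $\|v_t(i)\|\le\sum_jK(i,j)G(j)$. By (A.4), the bound $\|p_q\|\le a_qM$, and Cauchy–Schwarz,

$$G(j)\le6\kappa M,\qquad\sum_jh(j)^2G(j)^2\le6\kappa P_b.$$

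Choose $t\in J_b$ to minimize $\mathcal E(\sqrt{\rho_t})$, and put $\phi=\sqrt{\rho_t}$. Then $3B\mathcal E(\phi)\le R_b$. Since $h\le\phi\le h^+$,

$$h^+(i)\le h(j)+\eta(i)+\eta(j)+|\phi(i)-\phi(j)|.$$

Cauchy–Schwarz and Lemma 3(a) give $Z\le2\ell\sum_{i,j}K(i,j)h^+(i)^2G(j)^2$. Insert the last display, and use the symmetry of $K$ and both parts of Lemma 3:

$$Z\lesssim\ell\Big[\ell\kappa P_b+\kappa^2M^2\big(\ell\|\eta\|^2+\ell B\mathcal E(\phi)\big)\Big]\lesssim\kappa\ell^2P_b+\kappa^2\ell^2M^2R_b.\tag{A.11}$$

**Step 5: the part that is only averaged.** Write $D_b(u)$ and $D_b(v)$ for $D_b$ with $y$ replaced by $u$ and $v$. Apply (A.6) to $v$, and use $-2\langle p_q,x\rangle\le\|p_q\|^2/a_q+a_q\|x\|^2$ together with (A.4). This gives $D_b(v)\le P_b+6\kappa Z$. Variance is a nonnegative quadratic form, so

$$D_b(u)\le2D_b+2P_b+12\kappa Z.$$

Put $g=y_{t_b}$. For $1\le k\le3B$, telescoping gives

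$$\langle\rho_{t_b+k},V_kg\rangle=\sum_{t=t_b+1}^{t_b+k}\langle\rho_t,V_1u_{t-1}\rangle\le D_b(u).$$

We have $h^2\le\rho_{t_b+k}$, $\sum_ih(i)^2\le2$ and $\rho_{t_b+k}\ge1/m$. Therefore

$$\sum_ih(i)^2\Big(V_kg(i)+\frac1m\sum_jV_kg(j)\Big)\le3D_b(u).$$

Let $\omega(i)=\sum_{k=B}^{3B-1}\|(W^{k+1}g-W^kg)(i)\|$. Apply Cauchy–Schwarz to this sum, and then Lemma 2(b) with $i$ in the role of $o$. We obtain

$$\sum_ih(i)^2\omega(i)^2\lesssim\ell D_b(u)\lesssim\ell(D_b+P_b+\kappa Z).\tag{A.12}$$

**Step 6: conclusion.** If $s_q\in I_b$, then both $r_q$ and $s_q$ lie in $(t_b+B,\,t_b+3B]$. With $i=i_q$, it follows that

$$\|y_{s_q}(i)-y_{r_q}(i)\|\le\min\Big\{2M,\ \omega(i)+2\max_{t\in J_b}\|v_t(i)\|\Big\}.$$

Also $\rho_{s_q}\le2\eta^2+2h^2$. Use the first entry of the minimum with $\eta^2$ and the second with $h^2$. By (A.4), (A.11), (A.12) and $\kappa\ell\le1$,

$$U_b\lesssim\kappa\Big(M^2\|\eta\|^2+\sum_ih(i)^2\omega(i)^2+Z\Big)\lesssim\kappa\ell(D_b+P_b)+\kappa M^2R_b.$$

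Summing with (A.9) and (A.10) proves (A.8).

Take $c=1/(2C_0)$. Then (A.7) and (A.8) give $M^2+D+P\le4$, and so $U\le4C_0\kappa\ell$.

Finally, repeat Step 2 with the weights $\rho_t-1/m$. They are nonnegative, have total mass one, obey the same recursion, and are at most $\rho_t$. This gives $M^2\le1+U$. Thus $M\le1+2C_0\kappa\ell$, and the lemma holds with $C=2C_0$. ∎

**Remark 1.** Suppose that $w_{ij}=1/m$ for all $i,j$. Then the left sides in Lemma 2 vanish, and the rows of $K$ sum to at most $2$. The whole proof therefore holds with $\ell=1$.

Suppose instead that $\bar\tau=0$ and $\alpha_t\beta\le2\min_iw_{ii}$. Then $\|w_{ii}I-A_q\|\le w_{ii}$, so (A.5) gives $M\le1$ directly. This is the argument of Le Bars et al. (2024) in adjoint form.

### A.5 Proof of Theorem 1 and Corollaries 1 and 2 (upper bounds)

**Theorem 1.** Let $\Delta_t(i)=x_t(i)-x_t'(i)$. If $j_t\ne j_*$, use (A.1) to write $\alpha_t(g_t-g_t')=A_t\Delta_{t-\tau_t}(i_t)$, and set $\xi_t=0$. If $j_t=j_*$, set $A_t=0$ and $\xi_t=\alpha_t(g_t-g_t')$. Lemma 4 holds for arbitrary admissible matrices, so their dependence on the two runs is harmless. It gives (2).

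Under Assumption 1, we have $\|g_t-g_t'\|\le2L$. Since $\mathbb P(j_t=j_*)=1/n$, taking expectations in (2) and using the Lipschitz property gives (3).

For the last claim, take $f(x;z)=Lzx$ with $z\in\{\pm1\}$, and let $z_{j_*}=-1$ and $z'_{j_*}=1$. Then $x_T-x_T'=\frac{2L}m\sum_{t<T:\,j_t=j_*}\alpha_t$. Testing at $z=1$ gives the stated value, and no other choice gives more. ∎

**Corollary 1.** In (a), $\kappa\le\alpha\beta\lceil B/m\rceil$, so (3) applies.

In (b), the number of updates by one worker in one window is binomial with mean at most $B/m$. By the Chernoff bound, it exceeds any $s\ge6B/m$ with probability at most $2^{-s}$. A union bound over $m$ workers and at most $T$ windows shows that $\kappa\ell\le c$ except with probability $1/n$. Apply (3) to the good schedules, and use $\|x_T-x_T'\|\le2L\alpha T/m$ for the others. ∎

**Corollary 2.** Put $\gamma_{t,j}=\alpha_t\|\nabla f(\hat x_t;z_j)\|$ and $Y_j=\sum_{t<T}\mathbb 1\{j_t=j\}\gamma_{t,j}$. By (2) and the symmetry between the two datasets,

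$$\mathbb E\|x_T-x_T^{(j)}\|^2\le16\,\mathbb EY_j^2/m^2.$$

The variable $\gamma_{t,j}$ is determined before $j_t$ is drawn. Splitting each indicator into $1/n$ and a martingale difference gives

$$\mathbb EY_j^2\le\frac2n\Big(1+\frac Tn\Big)\sum_{t<T}\mathbb E\gamma_{t,j}^2.$$

Average over $j$, and use $\|\nabla f\|^2\le2\beta f$, which holds for nonnegative $\beta$-smooth functions. ∎

### A.6 Proof of Theorem 2 (instability above the threshold)

We build a small group of workers in which one changed gradient starts a permanent oscillation. The oscillation then drives a second coordinate steadily in one direction.

**A family of kernels.** For $\sigma>0$ and $k\in\mathbb Z$, let

$$Q_\sigma(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma|\theta|}\cos(k\theta)\,d\theta=\frac{\sigma\,(1-(-1)^ke^{-\pi\sigma})}{\pi(\sigma^2+k^2)}.\tag{A.13}$$

These are positive symmetric probability distributions, and $Q_\sigma*Q_{\sigma'}=Q_{\sigma+\sigma'}$. The periodized matrix $Q^N_\sigma(i,j)=\sum_{l\in\mathbb Z}Q_\sigma(i-j+lN)$ on $\mathbb Z_N$ is doubly stochastic. Its eigenvalues have the form $e^{-\sigma|\theta|}$, so it is positive definite. Formula (A.13) gives $Q_\sigma(0)\ge0.3$ for $\sigma\le1$, and $Q_\sigma(k)\ge1/(9k)$ for $1\le k\le\sigma\le2k$.

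**The network.** Put $N=\lfloor m^{1/4}\rfloor$ and $\varepsilon=1/(4bN)$. Call workers $1,\dots,2N$ the *core*, and call the others *outer*. Let $W_0$ be block diagonal, with entries $\frac12Q^N_{1/b}(i,j)$ on the core and with the identity on the outer workers. Set

$$W=(1-\varepsilon)W_0+\varepsilon\mathbf 1\mathbf 1^\top/m.$$

This matrix has the stated properties. On the core, $W_0^k(i,j)=\frac12Q^N_{k/b}(i,j)$ for $k\ge1$.

**The schedule.** A round consists of $m$ slots of $b$ iterations, and worker $i$ makes the updates in slot $i$. An outer worker uses the model that it holds at the start of its slot. For $1\le i\le N$, workers $i$ and $N+i$ read their models at the end of slot $N+i$ and use these *readings* in the next round. In the first round they use $x_1=0$. All delays are at most $bm-1$.

**The loss.** Measure gradients in units of $L/(3b)$ and models in units of $\alpha L/3$. The learning rate becomes $1/b$, and losses must be $3b$-Lipschitz and $\kappa$-smooth. Put $a=144/\ln N$ and $\delta=n^{-1/2}$. For large $m_0$ and $C_1=2160$, we have $a\le1$ and $3a\le\kappa$.

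Let $\psi'(u)$ be $au$ clipped to $[-1,1]$, and let $\psi_+'(u)$ be $au$ clipped to $[0,1]$. Define three admissible convex losses:

$$f(u,v;0)=\psi(u)+\psi_+(u-\delta v),\qquad f(u,v;1)=bu,\qquad f(u,v;2)=3bv.$$

Let $\mathcal S'$ contain only examples of type $0$. Its run stays at the origin. Obtain $\mathcal S$ by changing one example to type $1$, and write $(\bar u,\bar v)$ for its consensus model.

In the run on $\mathcal S$, all $v$-gradients lie in $[-\delta,0]$. Hence all local $v$-coordinates are nonnegative, and $\bar v$ is nondecreasing. It follows that the $u$-gradient of a type-$0$ example has the sign of $u$, with magnitude between $\min\{1,a|u|\}$ and $2$.

Consider the event that the type-$1$ example is drawn exactly once, at the first iteration of a round, and no later than time $n/2$. For large $n$, its probability is at least

$$\frac{n/2-1}{bm}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{8bm}.$$

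We work on this event. The $u$-updates in any one slot then have total magnitude at most $2$.

**Step 1: effects from outside the current round are small.** Expanding the powers of $W$ gives

$$x_{t+1}(i)=x_{t+1}-\frac1b\sum_{s\le t}(1-\varepsilon)^{t-s}\Big(W_0^{t-s}(i_s,i)-\frac1m\Big)g_s.\tag{A.14}$$

In the $u$-coordinate, the terms containing $1/m$ total $O(N/m)$. The terms that are at least $m/2$ slots old total $O(Ne^{-m/(8N)})=O(N/m)$. So an outer worker reads $\bar u+O(N/m)$. A core worker reads $\bar u+O(N/m)$ plus the $W_0$-terms of the current round's core updates.

Choose $\theta=C'N/(am)$ with $C'$ a large absolute constant. If $|\bar u|\ge\theta$, an outer slot decreases $|\bar u|$ by at least $8N/m^2$. It cannot overshoot, because one slot moves $\bar u$ by at most $2/m$. If $|\bar u|<\theta$, an outer slot leaves $|\bar u|\le\theta+2/m$.

The core slots of a round move $\bar u$ by at most $4N/m$, and at least $m/2$ outer slots follow. By induction, $|\bar u|\le\theta+2/m$ at the end of every round, and $|\bar u|=O(N/(am))$ at all times. Each core reading therefore equals the sum of the current round's $W_0$-terms, up to an error

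$$O(N\ln N/m)\le\frac1{400N}.$$

**Step 2: the oscillation grows and persists.** Let $1\le k<2N$. Consider a core update in slot $j$ and a reading at the end of slot $j+k$. The number of averaging steps between them lies in $[kb,(k+1)b)$, and the reader is congruent to $j+k$ modulo $N$. Hence

$$(1-\varepsilon)^{t-s}W_0^{t-s}(i_s,i)\ge\frac12\cdot\frac12\cdot\frac1{9k}=\frac1{36k}.$$

The type-$1$ update has size $1$ and is the only nonzero core update in its round. Every core reading of that round therefore has $u\le-1/(72N)+1/(400N)\le-1/(100N)$.

Suppose that all core readings of a round have $u$-coordinates of one sign and of magnitude at least $\mu\ge1/(100N)$. Each reading in the next round is preceded by $N$ core slots. It therefore has the opposite sign, and its magnitude is at least

$$\min\{1,a\mu\}\sum_{k=1}^N\frac1{36k}-\frac1{400N}\ge4\min\{1/a,\mu\}-\frac1{400N}\ge2\min\{1/a,\mu\}.$$

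After $O(\ln m)$ rounds, the readings alternate between $u\ge2/a$ and $u\le-2/a$ for the rest of the run.

**Step 3: the second coordinate drifts.** Suppose that $\bar v_T<\sqrt n/2$. By (A.14), every local $v$-coordinate is at most $\bar v+4N\delta$. For $n\ge8N$, this gives $\delta v\le1\le1/a$ throughout the run.

Each core slot that uses a reading with $u\ge2/a$ then increases $\bar v$ by $\delta/m$. For large $n$ there are at least $n/(8bm)$ such slots, so $\bar v_T\ge\sqrt n/(8bm^2)$. The same bound holds trivially if $\bar v_T\ge\sqrt n/2$.

Outside the chosen event, $\bar v_T\ge0$. Test on the type-$2$ example and restore the units:

$$\epsilon_{\rm stab}\ge L\cdot\frac{\alpha L}3\cdot\frac1{8bm}\cdot\frac{\sqrt n}{8bm^2}=\frac{L^2\alpha\sqrt n}{192\,b^2m^3}.\qquad∎$$

### A.7 Proof of Theorem 3 (generalization error above the threshold)

Take $W=Q_1^m$ and $x_1=0$. Measure gradients in units of $L/2$ and models in units of $\alpha L/2$. The learning rate becomes $1$, and the unit of loss is $\alpha L^2/4$.

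Put $a=C_2/\ln m\le\alpha\beta$, and let $\psi'(x)$ be $ax$ clipped to $[-1,1]$. Use the loss $f(x;z)=\psi(x)-zx$, with $z$ uniform on $\{\pm1\}$. If $\bar z$ is the sample mean, then $\epsilon_{\rm gen}=\mathbb E[\bar zx_T]$ in these units. Below, $R$ is fixed, $m\to\infty$, and implicit constants may depend on $R$ and $C_2$.

**The feedback kernel.** Put $c_k=W^k(0,k\bmod m)$, so that $c_0=1$. Since $k^2+(k+lm)^2\gtrsim k^2+l^2m^2$, formula (A.13) gives

$$c_k=\frac{1+O(e^{-\pi k})}{2\pi k}+O(1/m)\qquad(k\ge1).$$

Define $\nu_{m+k}=ac_k$ for $0\le k\le Rm$, and $\nu_k=0$ elsewhere. Then $\|\nu\|_2=O(1/\ln m)$ and $\|\nu\|_1\to\gamma:=C_2/(2\pi)>1$. For each fixed $\varepsilon>0$, the mass of $\nu$ outside $[m,(1+\varepsilon)m]$ tends to zero. Thus, after indices are divided by $m$, the convolution power $\nu^{*r}$ converges weakly to a point mass of size $\gamma^r$ at $r$.

**The run without clipping.** Set $g_t=0$ for $t\le0$. The schedule gives $\hat x_t=-\sum_{k\ge0}c_kg_{t-m-k}$. Write $Z_t=z_{j_t}$ for $t\ge1$, and $Z_t=0$ otherwise. Without clipping, $g=-Z-\nu*g$ on $[1,Rm]$, so

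$$g=-\sum_{r=0}^{R-1}(-1)^r\nu^{*r}*Z.$$

We have $x_T=-\frac1m\sum_{t\le Rm}g_t$ and $\mathbb E[\bar zZ_t]=1/n$. Therefore

$$n\,\mathbb E[\bar zx_T]=\sum_{r=0}^{R-1}(-1)^r\sum_k\nu_k^{*r}\Big(R-\frac km\Big)_+\longrightarrow S_R:=\sum_{r=0}^{R-1}(-\gamma)^r(R-r).$$

For odd $R$,

$$S_R=\frac R{1+\gamma}+\frac{\gamma(1+\gamma^R)}{(1+\gamma)^2}.$$

Since $\gamma>1$, we can fix an odd $R\ge3$ with $S_R>8AR$.

**Clipping is negligible.** In the unclipped run, $a\hat x=-\vartheta*Z$, where $\vartheta=\sum_{r=1}^{R-1}(-1)^r\nu^{*r}$. Young's inequality gives $\|\vartheta\|_1=O(1)$ and $\|\vartheta\|_2=O(1/\ln m)$.

Except with probability $e^{-\Omega(m)}$, we have $|\bar z|\,\|\vartheta\|_1\le1/2$. Given such a dataset, the $Z_t$ are independent signs with mean $\bar z$. Hoeffding's inequality and a union bound show that $\max_{t\le Rm}|a\hat x_t|\le1$, except with probability $e^{-\Omega(\ln^2m)}$.

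On that event, the clipped and unclipped runs coincide. In both runs, $|x_T|=O(1)$ always. Clipping therefore changes $\mathbb E[\bar zx_T]$ by $o(1/n)$. In the original units, for large $m$,

$$\epsilon_{\rm gen}=\frac{\alpha L^2}{4n}\,(S_R+o(1))\ge A\,\frac{L^2\alpha T}{nm}.\qquad∎$$

### A.8 Proof of Proposition 1 and Theorem 4 (arbitrary load and excess error)

Put $\eta=\alpha/m$.

**Proposition 1.** Let $\delta_t=\|x_t-x_t'\|$ and $\gamma_t=\|g_t-g_t'\|$. If $j_t\ne j_*$, then co-coercivity at $\hat x_t,\hat x_t'$, together with (A.3) and $\eta\le1/\beta$, gives

$$\delta_{t+1}^2\le\delta_t^2-\frac\eta\beta\gamma_t^2+4\eta\alpha L\Lambda\gamma_t\le\delta_t^2+4\beta\eta(\alpha L\Lambda)^2.$$

If $j_t=j_*$, then $\delta_{t+1}\le\delta_t+2\eta L$. Induction, using $\sqrt{(x+\sqrt y)^2+w}\le x+\sqrt{y+w}$ for $x,y,w\ge0$, yields

$$\delta_T\le2\eta L\,\#\{t<T:j_t=j_*\}+2\alpha L\Lambda\sqrt{\beta\eta T}.$$

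Take expectations and multiply by $L$. ∎

**Theorem 4.** Convexity and smoothness at $\hat x_t$ give

$$\langle\nabla F_{\mathcal S}(\hat x_t),x_t-x^*\rangle\ge F_{\mathcal S}(x_t)-F_{\mathcal S}(x^*)-\frac\beta2\|x_t-\hat x_t\|^2.$$

Given the data and the past, $g_t$ has mean $\nabla F_{\mathcal S}(\hat x_t)$. Expand $\|x_{t+1}-x^*\|^2$, take expectations, apply (A.3), and sum over $t\le T$. By convexity,

$$\mathbb E[F_{\mathcal S}(\bar x_T)-F_{\mathcal S}(x^*)]\le\frac{r^2}{2\eta T}+\frac{\eta L^2}2+\frac{\beta(\alpha L\Lambda)^2}2 .$$

We have $\mathbb EF_{\mathcal S}(x^*)=F(x^*)$. By (2) and Lemma 1, the generalization error of $\bar x_T$ is at most $4L^2\alpha T/(nm)$. Adding the two bounds proves the theorem. ∎
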